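\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hD}{\widehat{\Delta}_k^m}
\newcommand{\dG}{\mathsf{d}}
\newcommand{\Fo}{\mathscr{F}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\DA}{DA}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{A rate-optimal finite-sample test for the accuracy\\ of the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

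\begin{document}
\maketitle

\begin{abstract}
We study how to check from data that the central limit theorem has taken effect.
Consider $m$ independent observations from an unknown law $F$ on $\R$. For $k\le m$,
let $\Delta_k$ be the Kolmogorov distance from the law of a sum of $k$ observations to
the family of Gaussian laws. We prove that the histogram of all sums of $k$ distinct
observations estimates $\Delta_k$ with an error of order at most
$\sqrt{\Delta_k k/m}+k/m+1/\sqrt{km}$. The constants are absolute, and no moment, tail
or smoothness condition is imposed on $F$.

With a matching lower bound, this determines up to absolute factors the number of
observations needed to test $\Delta_k\le\eps_0$ against $\Delta_k\ge\eps_1$. For error
probabilities $q\le 1/8$ and $0\le\eps_0<\eps_1$ below an absolute constant, it is
$(k\eps_1+1/k)(\eps_1-\eps_0)^{-2}\log(1/q)$. The estimate extends in mean to dependent
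samples, such as interacting particles, at a cost given by their relative entropy with
respect to independent samples.

The limiting question $k=\infty$, considered by Olivero and Talay, admits no such
solution. We show that no sequence of tests has asymptotic level $q<1$ at every law
attracted to the normal law and power tending to one at every law attracted to another
stable law.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a simulation produces a sample $X_1,\dots,X_m$ from a law $F$ on $\R$ about
which nothing is known. Before using Gaussian error bars for averages, one would like the
data to tell whether such averages are nearly Gaussian.

The question is pressing for particle systems with singular McKean--Vlasov interactions,
where even the integrability of the kernel under the limit law may be unknown.
Hawkins~\cite{Haw} showed that sequential tests which stop in finite time cannot separate
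finite from infinite means with uniformly small errors. Olivero and Talay~\cite{OT}
therefore assume that $F$ lies in the domain of attraction $\DA(\alpha)$ of a stable law,
and they test $\alpha=2$ against $\alpha<2$. They cut the sample into $n$ blocks and
compute a normalized bivariation of the block sums. Their test has the right level and
full power in an iterated limit, first $m\to\infty$ and then $n\to\infty$. They ask for a
non-asymptotic version, or at least for a reliable way of linking $n$ to $m$.

Our starting point is that the hypotheses themselves stand in the way.

\begin{prop}\label{prop:baire}
Let $\psi_m:\R^m\to[0,1]$ be tests such that $\limsup_m\E_F\psi_m\le q$ for every
$F\in\DA(2)$. For every $q'>q$ there is $\alpha_0<2$ such that, for each
$\alpha\in(\alpha_0,2)$, some $F\in\DA(\alpha)$ satisfies $\limsup_m\E_F\psi_m\le q'$.
\end{prop}

Thus no choice of $n$, even a data-driven one, and no other statistic can give both
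guarantees for all these laws in the single limit $m\to\infty$.

We therefore ask the same question at a finite horizon $k$. For a distribution function
$G$ set
\[
\dG(G):=\inf_{\mu\in\R,\ s>0}\ \sup_x\Big|G(x)-\Phi\Big(\frac{x-\mu}{s}\Big)\Big|,
\qquad \Delta_k(F):=\dG(F^{*k}),
\]
where $\Phi$ is the standard normal distribution function. The number $\Delta_k(F)$ is the
error in the central limit theorem with the best centering and scaling. It is defined for
every $F$, and it tends to $0$ exactly when $F\in\DA(2)$. Given $0\le\eps_0<\eps_1$, our
hypotheses are
\[
\mathbf{H_0}:\ \Delta_k(F)\le\eps_0\qquad\text{and}\qquad
\mathbf{H_1}:\ \Delta_k(F)\ge\eps_1 .
\]
Instead of disjoint blocks, our statistic uses all subsets of size $k$:
\begin{equation}\label{eq:def}
U(x):=\binom mk^{-1}\sum_{I\subset\{1,\dots,m\},\ |I|=k}
\mathbf 1\Big\{\sum_{i\in I}X_i\le x\Big\},\qquad \hD:=\dG(U).
\end{equation}
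Our main theorem gives its accuracy and shows that the resulting test cannot be improved,
except for constant factors.

\begin{thm}\label{thm:main}
There are absolute constants $C,c,\eps_*>0$ such that the following holds for i.i.d.\
samples $X_1,\dots,X_m$.
\begin{enumerate}[label=(\roman*)]
\item For every law $F$ on $\R$, all $1\le k\le m$ and all $\tau\ge1$, with probability at
least $1-e^{-\tau}$,
\begin{equation}\label{eq:main}
|\hD-\Delta_k(F)|\le C\rho(\Delta_k(F),\tau),\qquad
\rho(\delta,\tau):=\sqrt{\frac{\delta k\tau}{m}}+\frac{k\tau}{m}+\sqrt{\frac{\tau}{km}} .
\end{equation}
\item Let $k\ge1$, $0\le\eps_0<\eps_1\le\eps_*$, $0<q\le1/8$, and
\[
M:=\frac{k\eps_1+1/k}{(\eps_1-\eps_0)^2}\,\log\frac1q .
\]
If $m\ge CM$, the rejection region $\{\hD>(\eps_0+\eps_1)/2\}$ has probability at most $q$
for every $F$ in $\mathbf{H_0}$ and at least $1-q$ for every $F$ in $\mathbf{H_1}$.
If $m\le cM$, no test has these two properties.
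\end{enumerate}
\end{thm}

In particular, at a fixed confidence level, telling a small error $\eps$ from $2\eps$ takes
\[
m\asymp \frac k\eps+\frac1{k\eps^2}
\]
observations. Any test based on the sums over disjoint blocks of length $k$ needs order
$k/\eps^2$ observations (Theorem~\ref{thm:test}).

The gain may be unexpected, because $U$ estimates $F^{*k}$ only at the rate $\sqrt{k/m}$,
even for Gaussian data. We show that when $F^{*k}$ is close to a Gaussian law, almost all
of this fluctuation is a change of location and scale, which $\dG$ ignores. The difficulty
is to obtain this from the single assumption that $\Delta_k(F)$ is small. The law $F$ may
have no moments, may be lattice, and may depend on $k$, so Edgeworth expansions are not
available.

\paragraph*{Plan of the paper:}
Section~\ref{sec:reminders} states the classical results that we use.

Section~\ref{sec:stat} contains the first properties of the statistic.

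Section~\ref{sec:test} derives Theorem~\ref{thm:main} from two propositions and compares it
with earlier work.

Sections~\ref{sec:expansion} and~\ref{sec:lower} prove these two propositions.

Section~\ref{sec:baire} proves Proposition~\ref{prop:baire}.

Section~\ref{sec:dep} treats dependent samples and interacting particles.

The conclusion discusses limitations, and the Appendix proves two elementary lemmas.

\section{A few reminders on domains of attraction and moment inequalities}
\label{sec:reminders}

The letters $C,c$ denote positive absolute constants which may change from line to line.
We identify a finite signed measure $G$ with the function $G(x)=G((-\infty,x])$, and we
write $|G|_\infty=\sup_x|G(x)|$ and $\Fo G(t)=\int e^{itx}\,dG(x)$. The norm of
$L^p(\P)$ is $\|\cdot\|_p$, and $\KL(P|Q)=\int\log(dP/dQ)\,dP$. By right continuity, the
suprema of the random processes below can be taken over countable sets.

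A non-degenerate law is in $\DA(2)$ if and only if its truncated second moment is slowly
varying. A symmetric law whose tail is regularly varying with index $-\alpha$,
$0<\alpha\le2$, is in $\DA(\alpha)$; for $\alpha=2$ this follows from the first criterion
and Karamata's theorem. See Feller~\cite[Chaps.~VIII, IX, XVII]{Fel}. Stable laws are
continuous, so P\'olya's theorem shows that $\Delta_k(F)\to0$ if and only if
$F\in\DA(2)$, and that $\Delta_k(F)$ has a positive limit if $F\in\DA(\alpha)$ with
$\alpha<2$.

Let $p\ge2$. We use Bernstein's inequality in moment form~\cite[Chap.~2]{BLM}. If the
$\xi_i$ are independent complex variables with $|\xi_i|\le b$, then
\begin{equation}\label{eq:bern}
\Big\|\sum(\xi_i-\E\xi_i)\Big\|_p\le C\Big(p\sum\E|\xi_i|^2\Big)^{1/2}+Cpb,
\qquad
\Big\|\sum|\xi_i|\Big\|_p\le C\sum\E|\xi_i|+Cpb .
\end{equation}
The second bound follows from the first. For independent random signs $\varepsilon_i$ and
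real $a_i$, Khintchine's inequality reads
$\|\sum a_i\varepsilon_i\|_p\le(p\sum a_i^2)^{1/2}$. For i.i.d.\ $Y_i$, independent of
the signs, the symmetrization inequality~\cite[Lem.~2.3.1]{VW} reads
\[
\Big\|\sup_f\Big|\sum\big(f(Y_i)-\E f(Y_i)\big)\Big|\Big\|_p
\le2\Big\|\sup_f\Big|\sum\varepsilon_if(Y_i)\Big|\Big\|_p .
\]
The next statement combines the bracketing bound for the mean of an empirical
process~\cite[Lem.~3.4.2]{VW} with Talagrand's concentration
inequality~\cite[Thm.~12.5]{BLM}.

\begin{thm}\label{thm:emp}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with law $P$. Consider a countable class of functions with
$|f|\le b$ and $\int f^2dP<\sigma^2\le1/4$. Suppose that for each $u\in(0,1]$ the class is
covered by at most $(3/u)^4$ brackets of size at most $u$ in $L^2(P)$. Then, with
$L=p+\log(1/\sigma)$,
\[
\Big\|\sup_f\Big|\frac1n\sum_{i=1}^nf(Y_i)-\int f\,dP\Big|\Big\|_p
\le C\Big(\sigma\sqrt{\frac Ln}+\frac{bL}n\Big).
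\]
\end{thm}

Finally, the Bretagnolle--Huber inequality~\cite[Lem.~2.6]{Tsy} says that the two error
probabilities of any test between $P$ and $Q$ add up to at least $\frac12e^{-\KL(P|Q)}$.

\section{A statistic based on subset sums}\label{sec:stat}

The function $U$ in~\eqref{eq:def} is an unbiased estimator of $F^{*k}$. Up to an affine
change of variable it is the jackknife histogram of Wu~\cite{Wu}, or the subsampling
distribution of Politis and Romano~\cite{PR}. Both $\hD$ and $\Delta_k(F)$ are invariant
under increasing affine transformations of the data, so no norming constant has to be
known.

Throughout the proof of the upper bound we fix $p\ge4$ and put
\[
\lambda:=k/m,\qquad \nu:=p\lambda,\qquad n:=\lfloor m/k\rfloor,\qquad W:=U-F^{*k}.
\]
Note that $p/n\le2\nu$. We split the first $nk$ observations into $n$ consecutive
\emph{groups} of size $k$. We shall use the averaging device of
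Hoeffding~\cite[Sec.~5]{Hoe}. If a random function $V$ is the average of a random function
$V'$ over the $m!$ permutations of the sample, then Minkowski's inequality gives
\begin{equation}\label{eq:average}
\|\mathcal N(V)\|_p\le\|\mathcal N(V')\|_p\qquad\text{for every seminorm }\mathcal N .
\end{equation}

\begin{lem}\label{lem:crude}
Let $B\subset\R^k$ and $s:\R^k\to\R$ be measurable and invariant under permutations of
the coordinates. Write $X_I=(X_i)_{i\in I}$ and
$V(x)=\binom mk^{-1}\sum_{|I|=k}\mathbf 1\{X_I\in B,\ s(X_I)\le x\}$. Then
\[
\big\||V-\E V|_\infty\big\|_p\le C\sqrt{\nu F^{\otimes k}(B)}+C\nu .
\]
In particular, $\||W|_\infty\|_p\le C\sqrt\nu$.
\end{lem}

\begin{proof}
By~\eqref{eq:average} we may replace the average over all subsets by the average over the
$n$ groups. Symmetrize, and condition on the data. Let $n_B$ be the number of groups which
fall in $B$, and order these groups by their values of $s$. The supremum over $x$ is then
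at most $n^{-1}$ times the maximal modulus of a simple random walk with $n_B$ steps. The
inequalities of Doob and Khintchine bound its conditional $L^p$ norm by
$2\sqrt{p\,n_B}/n$. By~\eqref{eq:bern}, $\|n_B\|_p\le C(nF^{\otimes k}(B)+p)$. This proves
the first claim. For the second, take $B=\R^k$ and use $|W|_\infty\le1$ when $\nu>1$.
\end{proof}

To go beyond the rate $\sqrt\nu$ we separate out changes of location and scale. For
$\theta\in\R^2$ set
\[
\Phi_\theta(x):=\Phi(\theta_1+e^{\theta_2}x),\qquad
T_\theta(x):=(\theta_1+\theta_2x)\Phi'(x),\qquad
N(V):=\inf_\theta|V-T_\theta|_\infty .
\]
The $\Phi_\theta$ are the non-degenerate Gaussian laws. The $T_\theta$ form their tangent
plane at $\Phi$, and the seminorm $N$ is the distance to this plane. The following lemma
is proved in Appendix~\ref{app:gauss}.

\begin{lem}\label{lem:gauss}
\begin{enumerate}[label=(\alph*)]
\item One has $|\Phi_\theta-\Phi|_\infty\ge c\min(|\theta|,1)$ and
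$|T_\theta|_\infty\ge c|\theta|$. The first and second derivatives of $\Phi_\theta(x)$ in
$\theta$ are bounded uniformly over $x\in\R$ and $|\theta|\le2$.
\item If $G,G'$ are distribution functions with $|G-\Phi|_\infty\le\delta$ and
$|G'-G|_\infty=\omega$, then
\[
|\dG(G')-\dG(G)|\le N(G'-G)+C\omega(\delta+\omega).
\]
\end{enumerate}
\end{lem}

\begin{remark}
The statistic can be computed by simulation. Replace $U$ by the empirical law of the sums
over $R$ independent uniform subsets of size $k$. By the Dvoretzky--Kiefer--Wolfowitz
inequality, this changes $\hD$ by at most $\sqrt{\tau/R}$ with probability at least
$1-e^{-\tau}$, for every $\tau\ge1$.
\end{remark}

\section{Our hypothesis test for the accuracy of the central limit theorem}\label{sec:test}

The analysis rests on two propositions. The first says that $W$ is close to the tangent
plane. It is proved in Section~\ref{sec:expansion}.

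\begin{prop}\label{prop:expansion}
Let $F$ be any law such that $|F^{*k}-\Phi|_\infty\le\delta$, where
$\delta\ge\max(k^{-2},\nu)$. Then
\[
\|N(W)\|_p\le C\sqrt{\nu\delta}.
\]
\end{prop}

The second provides laws which are hard to tell apart. It is proved in
Section~\ref{sec:lower}. From now on $g:=\eps_1-\eps_0$.

\begin{prop}\label{prop:pairs}
There is an absolute constant $\eps_*\in(0,1/4]$ with the following property. If $\ell$
divides $k$ and $0\le\eps_0<\eps_1\le\eps_*$, there are laws $F_0,F_1$ such that
\[
\Delta_k(F_0)\le\eps_0,\qquad \eps_1\le\Delta_k(F_1)\le2\eps_1,\qquad
\KL(F_0^{*\ell}|F_1^{*\ell})\le\frac{C\ell g^2}{k\eps_1+\ell^2/k}.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $\delta=\Delta_k(F)+k^{-2}+\nu$. We claim that
\begin{equation}\label{eq:Lp}
\|\hD-\Delta_k(F)\|_p\le C\sqrt{\nu\delta}\le C\rho(\Delta_k(F),p).
\end{equation}
The second inequality is the subadditivity of the square root. The first is trivial if
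$\nu>1$, so let $\nu\le1$, whence $\delta\le3$. Since $\delta>\Delta_k(F)$, an affine
transformation of the data ensures that $|F^{*k}-\Phi|_\infty\le\delta$. By
Lemma~\ref{lem:gauss}(b),
\[
|\hD-\Delta_k(F)|\le N(W)+C\delta|W|_\infty+C|W|_\infty^2 .
\]
Apply Proposition~\ref{prop:expansion}, and Lemma~\ref{lem:crude} with exponents $p$ and
$2p$. The $L^p$ norm of the right-hand side is at most
$C(\sqrt{\nu\delta}+\delta\sqrt\nu+\nu)\le C\sqrt{\nu\delta}$. This proves~\eqref{eq:Lp}.
Markov's inequality with $p=4\tau$ gives~\eqref{eq:main}.
\end{proof}

We prove Theorem~\ref{thm:main}(ii) in a more general form, which also measures the
information lost by grouping the data. An \emph{$\ell$-block test} is a test, possibly
randomized, which uses only the sums over the $\lfloor m/\ell\rfloor$ consecutive blocks
of length $\ell$. Every test is a $1$-block test. When $m=nk$, the test of~\cite{OT} with
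$n$ blocks is a $k$-block test.

\begin{thm}\label{thm:test}
Let $\ell$ divide $k$, let $0\le\eps_0<\eps_1\le\eps_*$ and $0<q\le1/8$, and set
\[
M_\ell:=\frac{k\eps_1+\ell^2/k}{(\eps_1-\eps_0)^2}\,\log\frac1q .
\]
\begin{enumerate}
\item Suppose that $m\ge CM_\ell$. Compute the statistic~\eqref{eq:def} from the block
sums, with horizon $k/\ell$, and reject when it exceeds $(\eps_0+\eps_1)/2$. The error
probability is at most $q$ at every law in $\mathbf{H_0}$ or $\mathbf{H_1}$.
\item If $m\le cM_\ell$, no $\ell$-block test has this property.
\end{enumerate}
\end{thm}

\begin{proof}
For the first claim, start with $\ell=1$. Take $\tau=\log(1/q)$ and $m\ge C_1M_1$ with
$C_1\ge1$. Since $g\le\eps_1\le1$, we have $m\ge k$ and
$\rho(\eps_1,\tau)\le3g/\sqrt{C_1}$. Choose $C_1$ so that $C\rho(\eps_1,\tau)\le g/3$,
where $C$ is the constant in~\eqref{eq:main}. Write $\Delta=\Delta_k(F)$ and
suppose that~\eqref{eq:main} holds. Under $\mathbf{H_0}$ we get $\hD\le\eps_0+g/3$. Under
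$\mathbf{H_1}$ we have $\rho(\Delta,\tau)\le(\Delta/\eps_1)\rho(\eps_1,\tau)$, so that
\[
\hD\ge\Delta\Big(1-\frac g{3\eps_1}\Big)\ge\eps_1-\frac g3 .
\]
The decision is correct in both cases. For general $\ell$, apply this to the law
$F^{*\ell}$, using $\Delta_{k/\ell}(F^{*\ell})=\Delta_k(F)$ and
$\lfloor m/\ell\rfloor\ge m/(2\ell)$.

For the second claim, consider an $\ell$-block test whose errors are at most $q$ at the two
laws of Proposition~\ref{prop:pairs}. The Bretagnolle--Huber inequality gives
\[
\frac{Cmg^2}{k\eps_1+\ell^2/k}\ge\log\frac1{4q}\ge\frac13\log\frac1q . \qedhere
\]
\end{proof}

The same two propositions determine the minimax rate of estimation.

\begin{cor}
For $1\le k\le m$ and $0<\eps\le\eps_*$, up to absolute factors,
\[
\inf_{\widetilde\Delta}\ \sup_{F:\,\Delta_k(F)\le\eps}\E_F|\widetilde\Delta-\Delta_k(F)|
\asymp\min\Big(\eps,\ \sqrt{\frac{\eps k}m}+\frac1{\sqrt{km}}\Big),
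\]
where the infimum runs over all estimators based on $m$ i.i.d.\ observations.
\end{cor}

\begin{proof}
The estimator $0$ has risk at most $\eps$. If the minimum is smaller than $\eps$, then
$k/m\le\eps$, so $k/m\le\sqrt{\eps k/m}$, and~\eqref{eq:Lp} gives the upper bound. For the
lower bound, apply Proposition~\ref{prop:pairs} with $\ell=1$, $\eps_1=\eps/2$, and $g$
equal to half the minimum. Then $\KL(F_0^{\otimes m}|F_1^{\otimes m})\le C$. By the
Bretagnolle--Huber inequality, every estimator errs by at least $g/2$ with probability at
least $e^{-C}/4$ under one of the two laws.
\end{proof}

\begin{remark}[Two consequences]
Write $\Delta=\Delta_k(F)$ and insert $\Delta\le\hD+|\hD-\Delta|$ in the right-hand side
of~\eqref{eq:main}. Young's inequality then gives $|\hD-\Delta|\le C\rho(\hD,\tau)$. This
is a confidence interval for the error in the central limit theorem which is valid for
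every $F$.

Next, fix positive numbers $a_k\to0$, take $k=\lfloor\sqrt m\rfloor$, and reject when
$\hD>\sqrt{a_k}+m^{-1/8}$. Apply~\eqref{eq:main} with $\tau=2\log m$ and the
Borel--Cantelli lemma. Almost surely, for large $m$, this test accepts if
$\Delta_k(F)=O(a_k)$, and it rejects if $F\in\DA(\alpha)$ with $\alpha<2$. So the
obstruction in Proposition~\ref{prop:baire} disappears once the null hypothesis specifies
a rate of convergence, however slow.
\end{remark}

\begin{remark}[Related results in the literature]
The idea of comparing a resampling distribution with a Gaussian law is not new.
Andersson~\cite{And} proposed it for the sample mean. Cavaliere, Fanelli and
Georgiev~\cite{CFG} develop general bootstrap diagnostics of this kind, with an application
to infinite variance. Their results are asymptotic, and under the null they assume that
the bootstrap law approaches $\Phi$ at a polynomial rate. Austern and Mackey~\cite{AM}
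obtain finite-sample empirical Berry--Esseen bounds for bounded variables. These are upper
bounds, and they do not estimate the actual error.

Without assumptions on $F$, the best earlier guarantee known to us is the uniform bound of
order $\sqrt{k/m}$ for subsampling distributions; see Romano and Shaikh~\cite{RS}.
Lemma~\ref{lem:crude} is a version of it. It leads to the sample size $k/g^2$, which by
Theorem~\ref{thm:test} is that of $k$-block tests. For example, if
$\Delta_k(F)\asymp k^{-1/2}$, it yields $\hD/\Delta_k(F)\to1$ in probability when
$m/k^2\to\infty$, whereas~\eqref{eq:main} only requires $m/k^{3/2}\to\infty$.

For a known law, two-sided bounds on the error in terms of truncated moments are classical;
see Hall~\cite{Hall} and Hall and Barbour~\cite{HB}. Lemma~\ref{lem:six} below is a reverse
inequality in that tradition.
\end{remark}

\section{Fluctuations of the histogram $U$: Proof of Prop.~\ref{prop:expansion}}
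\label{sec:expansion}

If $\delta$ exceeds an absolute constant $\delta_0$, the proposition follows from
Lemma~\ref{lem:crude}, because $N(W)\le|W|_\infty$. We therefore assume in this section that
\[
|F^{*k}-\Phi|_\infty\le\delta,\qquad \max(k^{-2},\nu)\le\delta\le\delta_0,
\]
with $\delta_0$ small. In particular $k\ge40$, $1/k\le\sqrt\delta$ and
$\nu\le\sqrt{\nu\delta}$. We set
\[
\Lambda:=\log(1/\delta),\qquad h:=\delta^{3/4},\qquad t_1:=\sqrt{3\Lambda/2}\ge1 .
\]
We first reduce the problem to bounded summands with a small sixth moment. We then bound
the oscillations of $W$ on intervals of length $h$, and we treat larger scales by Fourier
inversion.

\subsection{Two lemmas on a single summand}

\begin{lem}\label{lem:six}
If $X$ has law $F$, there is $b\in\R$ such that $k\,\E\min(|X-b|^6,1)\le C\delta$.
\end{lem}

\begin{proof}
Let $\widetilde X=X-X'$, where $X'$ is an independent copy of $X$. Let $\widetilde H$ be
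the law of a sum of $k$ independent copies of $\widetilde X$, and put
$E=\widetilde H-\Phi(\cdot/\sqrt2)$. Then $|E|_\infty\le2\delta$ and
\[
\gamma(t):=(\E\cos t\widetilde X)^k-e^{-t^2}=\int\cos(tx)\,dE(x).
\]
By Chebyshev's inequality, $\Phi(\cdot/\sqrt2)$ gives mass at most $2\delta$ to the
complement of $(-\delta^{-1/2},\delta^{-1/2}]$. Hence $\widetilde H$ gives it mass at most
$6\delta$. Integrating by parts on this interval, we get $|\gamma(t)|\le C\sqrt\delta$ for
$|t|\le1$.

For these $t$, both $e^{-t^2}$ and $e^{-t^2}+\gamma(t)$ lie in $[1/4,1]$. On that interval
the second derivative of $y\mapsto k(1-y^{1/k})$ is bounded by $16$. Since
$\E\cos t\widetilde X=|\Fo F(t)|^2\ge0$, Taylor's formula gives
\begin{equation}\label{eq:root}
k\,\E(1-\cos t\widetilde X)=k\,\E(1-\cos tZ)-e^{(1-1/k)t^2}\gamma(t)+O(\delta),
\qquad|t|\le1,
\end{equation}
where $Z$ is a centered Gaussian variable with variance $2/k$.

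Averaging over $t$ reduces the linear term to $O(\delta)$ as well. Fix a smooth probability
density $w$ with compact support in $(0,1/3)$. For $j=1,2,3$ put
\[
\Psi_j(x)=\int w(t)\,e^{(1-1/k)j^2t^2}\cos(jtx)\,dt .
\]
Two integrations by parts in $t$ show that $|\Psi_j'(x)|\le C/(1+x^2)$. Therefore
\begin{equation}\label{eq:lin}
\Big|\int w(t)\,e^{(1-1/k)j^2t^2}\gamma(jt)\,dt\Big|
=\Big|\int\Psi_j\,dE\Big|=\Big|\int\Psi_j'(x)E(x)\,dx\Big|\le C\delta .
\end{equation}
Now combine~\eqref{eq:root} and~\eqref{eq:lin} with the identity
\[
(1-\cos u)^3=\tfrac{15}4(1-\cos u)-\tfrac32(1-\cos2u)+\tfrac14(1-\cos3u).
\]
We obtain
\[
k\int w(t)\,\E(1-\cos t\widetilde X)^3\,dt
\le k\int w(t)\,\E(1-\cos tZ)^3\,dt+C\delta\le C(k^{-2}+\delta)\le C\delta .
\]
The function $x\mapsto\int w(t)(1-\cos tx)^3dt$ is continuous, and positive for $x\ne0$. It
is equivalent to a positive multiple of $x^6$ at $0$, and it tends to $5/2$ at infinity. So
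it is at least $c\min(x^6,1)$. Thus $k\,\E\min(|X-X'|^6,1)\le C\delta$, and Fubini's
theorem provides a suitable value $b$ of $X'$.
\end{proof}

Put $Y_i=X_i$ if $|X_i-b|\le1$, and $Y_i=b$ otherwise. Write $Y$ for $Y_1$, $\phi$ for its
characteristic function, and $H_j$ for the law of $Y_1+\dots+Y_j$. Let $W^Y$ be the
analogue of $W$ for the sample $(Y_i)$, and put $\chi(t):=\phi(t)^k-e^{-t^2/2}$.

\begin{lem}\label{lem:trunc}
One has $\||W-W^Y|_\infty\|_p\le C\sqrt{\nu\delta}$ and $|H_k-\Phi|_\infty\le C\delta$.
Moreover,
\begin{gather}
|Y|\le3,\qquad k|\E Y|\le1,\qquad k\Var Y\le4,\qquad k\,\E Y^6\le C\delta,\label{eq:mom}\\
|\chi(t)|\le C|t|\delta\Lambda,\qquad
\int\frac{|\chi(t)|^2}{t^2}\,dt\le C\delta^2\Lambda.\label{eq:chi}
\end{gather}
\end{lem}

\begin{proof}
Let $B=\{x\in\R^k:\max_i|x_i-b|>1\}$. Lemma~\ref{lem:six} gives
$F^{\otimes k}(B)\le C\delta$. Outside $B$ the original and the truncated sums coincide.
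Hence $|H_k-\Phi|_\infty\le C\delta$, and $W-W^Y$ is the difference of two centered
processes of the form considered in Lemma~\ref{lem:crude}, with this set $B$. This proves
the first two claims.

Let $\mu=k\E Y$ and $s^2=k\Var Y$. We have $|Y-\E Y|\le2$ and
\[
k\,\E(Y-\E Y)^6\le64k\,\E(Y-b)^6\le C\delta .
\]
Chebyshev's inequality gives $\frac34\le H_k([\mu-2s,\mu+2s])\le2s+C\delta$, so
$s\ge1/4$. By H\"older's inequality, $k\E|Y-\E Y|^3\le Cs^{3/2}\delta^{1/4}$. The
Berry--Esseen theorem therefore shows that $\Phi((\cdot-\mu)/s)$ is within
$Cs^{-3/2}\delta^{1/4}\le C\delta^{1/4}$ of $H_k$, and hence within $C\delta^{1/4}$ of
$\Phi$. By Lemma~\ref{lem:gauss}(a), $|\mu|\le1$ and $s\le2$ if $\delta_0$ is small. Since
$k|\E Y|^6\le k^{-5}\le\delta$, all of~\eqref{eq:mom} follows.

Finally, $\E e^{\pm(Y_1+\dots+Y_k)}\le e\,(1+C\Var Y)^k\le C$. Hence
$|H_k(x)-\Phi(x)|\le C\min(\delta,e^{-|x|})$, and so
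\[
\int|H_k-\Phi|\,dx\le C\delta\Lambda,\qquad\int|H_k-\Phi|^2dx\le C\delta^2\Lambda .
\]
As $\chi(t)=-it\int e^{itx}(H_k-\Phi)(x)\,dx$, these bounds and Plancherel's formula
give~\eqref{eq:chi}.
\end{proof}

It is now enough to prove the proposition for $W^Y$. In the rest of this section, $U$ and
$W=U-H_k$ refer to the sample $(Y_i)$.

\subsection{Small scales and high frequencies}

Write $k=k_1+\dots+k_{40}$ with integers $1\le k_i\le k/20$. Cut each of the $n$ groups
into forty pieces of these lengths. Let $G_i$ be the empirical law of the $n$ sums over the
$i$-th pieces, and put $D_i=G_i-H_{k_i}$. The $D_i$ are independent. The measure
$G_1*\dots*G_{40}$ is an average of Dirac masses at sums of $k$ distinct observations, so
its average over all permutations of the sample is $U$. Thus $W$ is the permutation
average of
\begin{equation}\label{eq:forty}
\sum_{\emptyset\ne J\subset\{1,\dots,40\}}W_J,\qquad
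W_J:=\Big(\mathop{\ast}_{i\in J}D_i\Big)*\Big(\mathop{\ast}_{i\notin J}H_{k_i}\Big).
\end{equation}
Lemma~\ref{lem:product} in Appendix~\ref{app:product} shows that
\begin{equation}\label{eq:product}
\big\||D_i*D_j|_\infty\big\|_p\le Cp/n\le C\nu\qquad\text{for }i\ne j .
\end{equation}
Define the seminorm $\osc(V)=\sup_{0<y-x\le h}|V(y)-V(x)|$.

\begin{lem}\label{lem:osc}
One has $\|\osc(W)\|_p\le C\sqrt{\nu\delta}$.
\end{lem}

\begin{proof}
By~\eqref{eq:average} it suffices to treat each $W_J$. Every factor in~\eqref{eq:forty} has
total variation at most $2$. So for $|J|\ge2$, \eqref{eq:product} gives
$\|\osc(W_J)\|_p\le C\nu$.

Let $J=\{i\}$ and $j=k-k_i$. Every interval $I=(x,y]$ of length at most $2h$ satisfies
$H_k(I)\le2h+C\delta\le Ch$. The same bound holds for $H_{2j}$, because $2j\ge k$. If $I$
has length at most $h$, it follows that
\[
H_j(I)^2\le H_{2j}(I+I)\le Ch .
\]
For such intervals put $f_I(z)=H_j(I-z)$. Then $W_J(I)=\int f_I\,dD_i$, and
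\[
0\le f_I\le Ch^{1/2},\qquad
\int f_I^2\,dH_{k_i}\le Ch^{1/2}H_k(I)\le Ch^{3/2}.
\]

We check the bracketing condition of Theorem~\ref{thm:emp}. Given $u\in(0,1]$, choose
$-\infty=x_0<\dots<x_r=\infty$ with $r\le8/u^2$ and $H_k((x_{l-1},x_l))\le u^2/4$ for all
$l$. For $x_{l-1}\le x<x_l$, the function $z\mapsto H_j(x-z)$ lies between
$H_j(x_{l-1}-z)$ and the left limit $H_j((x_l-z)-)$. The difference of these two bounds
takes values in $[0,1]$, and its integral against $H_{k_i}$ is at most $u^2/4$. Its $L^2$
norm is thus at most $u/2$. Each $f_I$ is a difference of two functions $H_j(x-\cdot)$, so
$r^2\le(3/u)^4$ brackets of size $u$ suffice.

Apply Theorem~\ref{thm:emp} with $\sigma=Ch^{3/4}=C\delta^{9/16}$ and uniform bound
$C\delta^{3/8}$. As $L/n\le C\nu\Lambda$, we obtain
\[
\|\osc(W_J)\|_p\le C\big(\delta^{9/16}\sqrt{\nu\Lambda}+\delta^{3/8}\nu\Lambda\big)
\le C\sqrt{\nu\delta}.\qedhere
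\]
\end{proof}

\begin{lem}\label{lem:high}
One has
\[
\int_{|t|>t_1}\|\Fo W(t)\|_p\,\min\Big(1,\frac1{h|t|}\Big)\frac{dt}{|t|}
\le C\sqrt{\nu\delta}.
\]
\end{lem}

\begin{proof}
By~\eqref{eq:bern}, $\|\Fo D_i(t)\|_p\le C\sqrt\nu$. If $|J|\le2$, then
$\sum_{i\notin J}k_i\ge9k/10$. So~\eqref{eq:average}, \eqref{eq:forty} and the
independence of the $D_i$ give
\[
\|\Fo W(t)\|_p\le C\sqrt\nu\,|\phi(t)|^{9k/10}+C\nu^{3/2}
\le C\sqrt\nu\,\big(e^{-9t^2/20}+|\chi(t)|^{9/10}+\delta\big).
\]
We integrate the three terms in the last bracket against the weight in the statement. The
first gives at most $Ce^{-9t_1^2/20}=C\delta^{27/40}$. The third gives at most
$C\delta\Lambda$. For the second, Jensen's inequality and~\eqref{eq:chi} yield, for $R\ge1$,
\[
\frac1R\int_R^{2R}|\chi|^{9/10}dt
\le\Big(\frac1R\int_R^{2R}|\chi|^2dt\Big)^{9/20}\le C(R\delta^2\Lambda)^{9/20},
\]
and the same holds on $[-2R,-R]$. Multiply by $\min(1,1/(hR))$ and sum over
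$R=1,2,4,\dots$. The terms decay geometrically on both sides of $R=1/h$, so the sum is at
most
\[
C(\delta^2\Lambda/h)^{9/20}=C\delta^{9/16}\Lambda^{9/20}.
\]
All three contributions are at most $C\sqrt\delta$.
\end{proof}

\subsection{Low frequencies}

The location and scale fluctuations appear at low frequencies. Define
\[
A_1=\lambda\sum_{i=1}^m(Y_i-\E Y),\qquad A_2=\lambda\sum_{i=1}^m(Y_i^2-\E Y^2),\qquad
T(x)=-\Big(A_1+\frac{A_2}2x\Big)\Phi'(x).
\]
The function $T$ belongs to the tangent plane, and
$\Fo T(t)=e^{-t^2/2}(itA_1-t^2A_2/2)$. By~\eqref{eq:bern} and~\eqref{eq:mom},
\begin{equation}\label{eq:A}
\|A_1\|_p+\|A_2\|_p\le C\sqrt\nu .
\end{equation}

\begin{lem}\label{lem:low}
One has $\displaystyle\int_{|t|\le t_1}\|\Fo W(t)-\Fo T(t)\|_p\,\frac{dt}{|t|}\le C\sqrt{\nu\delta}$.
\end{lem}

\begin{proof}
Fix $|t|\le t_1$ and write $\phi=\phi(t)$. We have $e^{-t^2/2}\ge\delta^{3/4}$,
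while~\eqref{eq:chi} gives $|\chi(t)|\le C\delta^{7/8}\le C\sqrt\delta\,e^{-t^2/4}$.
By~\eqref{eq:mom}, $|1-\phi|\le C(1+t^2)/k\le C\sqrt\delta(1+t^2)\le1/2$. Using
$\phi^{k-1}-\phi^k=\phi^k(1-\phi)/\phi$, we conclude that
\begin{equation}\label{eq:phi}
|\phi|\ge\tfrac12,\qquad|\phi|^{k-1}\le Ce^{-t^2/2},\qquad
|\phi^{k-1}-e^{-t^2/2}|\le C\sqrt\delta\,e^{-t^2/4}.
\end{equation}
Put $\xi_l=e^{itY_l}-\phi$, and let $\Sigma_j$ be the $j$-th elementary symmetric
polynomial in $\xi_1,\dots,\xi_m$. Expanding $\prod_{l\in I}(\phi+\xi_l)$ and averaging
over $I$ gives
\[
\Fo W(t)=\sum_{j=1}^kV_j,\qquad V_j:=\frac{\binom kj}{\binom mj}\,\phi^{k-j}\,\Sigma_j .
\]
The ratio of binomial coefficients is at most $\lambda^j$, with equality for $j=1$.

\emph{The linear term.} Let $r(y)=e^{iy}-1-iy+y^2/2$, so that $|r(y)|\le|y|^3/6$. Then
\[
\lambda\Sigma_1=itA_1-\frac{t^2}2A_2+A_3,\qquad
A_3:=\lambda\sum_{l=1}^m\big(r(tY_l)-\E r(tY)\big).
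\]
The sixth moment bound in~\eqref{eq:mom} and~\eqref{eq:bern} give
$\|A_3\|_p\le C|t|^3(\sqrt{\nu\delta}+\nu)$. Together with~\eqref{eq:A}
and~\eqref{eq:phi}, this yields
\begin{equation}\label{eq:V1}
\|V_1-\Fo T(t)\|_p\le C\sqrt{\nu\delta}\,(|t|+|t|^3)\,e^{-t^2/4}.
\end{equation}

\emph{The higher terms.} We use a standard Cauchy estimate for symmetric polynomials; see
Roos~\cite{Roos} for related bounds. Put $a=|\Sigma_1|+(\sum_l|\xi_l|^2)^{1/2}$ and
$Z=\lambda a$. For complex $u$ one has $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$. So if
$a>0$, the polynomial $\prod_l(1+z\xi_l)$ has modulus at most $e$ on the circle $|z|=1/a$.
Cauchy's formula gives $|\Sigma_j|\le e\,a^j$, which is also true if $a=0$. Hence
$|V_j|\le e|\phi|^k(2Z)^j$.

If $Z\le1/4$, summing over $j\ge2$ gives $|\Fo W(t)-V_1|\le C|\phi|^kZ^2$. If $Z>1/4$, then
$|\Fo W(t)-V_1|\le2+Z\le CZ^3$. Moreover $|\xi_l|\le2|t|$, because $Y$ takes values in an
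interval of length $2$, and $\E|\xi_l|^2\le t^2\Var Y\le4t^2/k$. The two bounds
in~\eqref{eq:bern} thus give $\|Z\|_{3p}\le C|t|\sqrt\nu$. Consequently,
\begin{equation}\label{eq:V2}
\|\Fo W(t)-V_1\|_p\le C\nu t^2e^{-t^2/2}+C\nu^{3/2}|t|^3 .
\end{equation}
Integrate~\eqref{eq:V1} and~\eqref{eq:V2} against $dt/|t|$ over $|t|\le t_1$. The result is
at most $C(\sqrt{\nu\delta}+\nu+\nu^{3/2}\Lambda^{3/2})$. Since $\nu\le\delta$, this is at
most $C\sqrt{\nu\delta}$.
\end{proof}

\subsection{End of the proof of Proposition~\ref{prop:expansion}}

For a function $V$ put $V_h(x)=\frac1{2h}\int_{-h}^hV(x-u)\,du$. Then
\[
N(W)\le|W-T|_\infty\le\osc(W)+|(W-T)_h|_\infty+Ch(|A_1|+|A_2|).
\]
By Lemma~\ref{lem:osc} and~\eqref{eq:A}, the first and last terms have $L^p$ norm at most
$C\sqrt{\nu\delta}$. The function $W-T$ is bounded and integrable. So $(W-T)_h$ is
continuous and integrable, and Fourier inversion gives
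\[
|(W-T)_h|_\infty\le\frac1{2\pi}\int|\Fo W(t)-\Fo T(t)|\,
\Big|\frac{\sin ht}{ht}\Big|\,\frac{dt}{|t|}.
\]
Take $L^p$ norms under the integral. Lemma~\ref{lem:low} covers $|t|\le t_1$. For
$|t|>t_1$ we use Lemma~\ref{lem:high} and
\[
\int_{|t|>t_1}\|\Fo T(t)\|_p\,\frac{dt}{|t|}
\le C\sqrt\nu\int_{t_1}^\infty te^{-t^2/2}\,dt=C\sqrt\nu\,\delta^{3/4}.
\]
Hence $\|N(W)\|_p\le C\sqrt{\nu\delta}$. \qed

\section{Optimality of the test: Proof of Prop.~\ref{prop:pairs}}\label{sec:lower}

The two terms in the sample size have different causes. The first comes from rare large
values, and the second from a small skewness.

\subsection{A rare large value}

We use a contamination in the manner of Bahadur and Savage~\cite{BS}. Put $\pi_0=\eps_0$
and $\pi_1=\eps_1+g\le2\eps_1\le1/2$. Define $u_i\in[0,1]$ by $1-(1-u_i)^k=\pi_i$. Let
$F_i$ be the law of a variable which equals $R$ with probability $u_i$, and which is
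otherwise centered Gaussian with variance $1/k$. Then
\[
\Delta_k(F_i)\le|F_i^{*k}-\Phi|_\infty\le\pi_i .
\]
If $|F_1^{*k}-\Phi_\theta|_\infty\le\pi_1$, then $|\Phi_\theta-\Phi|_\infty\le4\eps_*$. For
small $\eps_*$, Lemma~\ref{lem:gauss}(a) then forces $|\theta|\le1$. As $R\to\infty$, we
have $F_1^{*k}(R/2)\to1-\pi_1$, while $\Phi_\theta(R/2)\to1$ uniformly over
$|\theta|\le1$. Therefore $\Delta_k(F_1)\to\pi_1>\eps_1$, and we fix $R$ so that
$\Delta_k(F_1)\ge\eps_1$.

On $[0,u_1]$ the derivative of $1-(1-u)^k$ is at least $k/2$. Hence $u_1-u_0\le4g/k$. Also
$\eps_1/k\le u_1\le1/2$. Bounding the relative entropy of two Bernoulli laws by their
$\chi^2$ divergence, we get
\begin{equation}\label{eq:pair1}
\KL(F_0^{*\ell}|F_1^{*\ell})\le\ell\,\KL(F_0|F_1)
\le\ell\,\frac{(u_1-u_0)^2}{u_1(1-u_1)}\le\frac{32\,\ell g^2}{k\eps_1}.
\end{equation}

\subsection{A small skewness}

For $s\in[0,1]$ let $Q_s$ be the convolution of $\Phi$ with the Poisson law of mean $s$.
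Put $j=k/\ell$ and $\eta=j^{-1/2}$.

\begin{lem}\label{lem:skew}
There are absolute constants $a>0$ and $s_*\in(0,1]$ such that $s\mapsto\Delta_j(Q_s)$ is
continuous on $[0,s_*]$ and, for $0\le s'<s\le s_*$,
\[
\Delta_j(Q_s)-\Delta_j(Q_{s'})\ge a\eta(s-s'),\qquad \KL(Q_{s'}|Q_s)\le2(s-s')^2 .
\]
\end{lem}

\begin{proof}
Let $v=s-s'$. Convolution decreases relative entropy, so $\KL(Q_{s'}|Q_s)\le\KL(Q_0|Q_v)$.
We have $(dQ_v/dQ_0)(x)\ge e^{-v}(1+ve^{x-1/2})$, and $\log(1+y)\ge y-y^2/2$ for $y\ge0$.
Integration against $\Phi$ gives $\KL(Q_0|Q_v)\le ev^2/2\le2v^2$.

Now let $G_s$ be the law $Q_s^{*j}$ standardized to mean $0$ and variance $1$, so that
$\Delta_j(Q_s)=\dG(G_s)$. With $r(y)=e^{iy}-1-iy+y^2/2$ as before,
\[
\Fo G_s(t)=\exp\Big(-\frac{t^2}2+s\eta^{-2}r(y)\Big),\qquad y=\frac{\eta t}{\sqrt{1+s}} .
\]
The Gaussian component of $G_s$ has variance $1/(1+s)$, so $|\Fo G_s(t)|\le e^{-t^2/4}$.
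Each of $|r(y)|$, $|yr'(y)|$ and $|y^2r''(y)|$ is at most $|y|^3$. Hence the first two
derivatives of the exponent in $s$ are bounded by $C\eta|t|^3$. Differentiating the
inversion formula for $G_s-\Phi$, we obtain
\begin{equation}\label{eq:Gs}
|\partial_sG_s|_\infty+|\partial_s^2G_s|_\infty\le C\eta .
\end{equation}
This proves the continuity. We also obtain $\partial_sG_s|_{s=0}=\eta\Gamma_\eta$, where
\[
\Gamma_\eta(x)=\frac1{2\pi}\int e^{-itx}e^{-t^2/2}\,\frac{\eta^{-3}r(\eta t)}{-it}\,dt .
\]
By dominated convergence, $\eta\mapsto\Gamma_\eta$ extends continuously to $[0,1]$ in the
uniform norm, with $(it)^3/6$ in place of $\eta^{-3}r(\eta t)$ at $\eta=0$. For every
$\eta\in[0,1]$ the fraction in the integrand has a zero of order exactly two at $t=0$. For
a function $T_\theta$ the corresponding factor is affine in $t$. Thus $\Gamma_\eta$ never
lies in the tangent plane. By compactness, $N(\Gamma_\eta)\ge2a$ for an absolute constant
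$a>0$.

Fix $0<s\le s_*$. By~\eqref{eq:Gs} and Lemma~\ref{lem:gauss}(a), if $s_*$ is small, the
infimum defining $\dG(G_s)$ is attained at some $\Phi_\theta$ with
$|\theta|\le C\eta s\le1$. For $u\in[0,1]$ put $f(u)=G_{us}-\Phi_{u\theta}$. Then
\[
f(0)=0,\qquad|f'(0)|_\infty=|\eta s\Gamma_\eta-T_\theta|_\infty\ge2a\eta s,\qquad
|f''(u)|_\infty\le C\eta s^2 .
\]
Taylor's formula gives $\dG(G_s)=|f(1)|_\infty\ge2a\eta s-C\eta s^2$. The error bound for
linear interpolation gives
\[
\dG(G_{us})\le|f(u)|_\infty\le u\,\dG(G_s)+C\eta s^2(1-u).
\]
Therefore $\dG(G_s)-\dG(G_{us})\ge(1-u)(2a\eta s-C\eta s^2)\ge a\eta(s-us)$ if $s_*$ is
small. It remains to take $u=s'/s$.
\end{proof}

\subsection{End of the proof of Proposition~\ref{prop:pairs}}

Note that $\ell^2/k=k\eta^4$. If $\eps_1\ge as_*\eta^4$, then
$k\eps_1+\ell^2/k\le Ck\eps_1$, and the pair in~\eqref{eq:pair1} has the required
properties.

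Otherwise $\eps_1<as_*\eta$ and $k\eps_1+\ell^2/k\le C\ell^2/k$. Since $\Delta_j(Q_0)=0$,
Lemma~\ref{lem:skew} provides $0\le s_0<s_1\le s_*$ with $\Delta_j(Q_{s_i})=\eps_i$ and
$s_1-s_0\le g/(a\eta)$. The laws $Q_s$ are infinitely divisible, so there are laws $F_i$
with $F_i^{*\ell}=Q_{s_i}$. They satisfy $\Delta_k(F_i)=\eps_i$ and
\[
\KL(F_0^{*\ell}|F_1^{*\ell})\le\frac{Cg^2}{\eta^2}=\frac{C\ell g^2}{\ell^2/k}.
\]
This proves the proposition. \qed

\section{Necessity of the iterated limit: Proof of Prop.~\ref{prop:baire}}\label{sec:baire}

We use a category argument, following the topological approach to testability of Dembo and
Peres~\cite{DP}. A pointwise impossibility result of similar form was recently obtained
for conditional independence by Sutherland~\cite{Sut}.

For a sequence $a=(a_j)_{j\ge0}$ in $[0,1]$, let $F_a$ be the symmetric law with
\[
\P(|X|>x)=\exp\Big(-\int_0^{\log x}(2-a_{\lfloor u\rfloor})\,du\Big),\qquad x\ge1 .
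\]
If $a_j\to\beta$, this tail is regularly varying with index $-(2-\beta)$, so
$F_a\in\DA(2-\beta)$. Coordinatewise convergence of $a$ implies convergence of the
densities almost everywhere. By Scheff\'e's lemma it implies convergence of $F_a$ in total
variation. Hence the sets
\[
\mathcal A_L=\{a:\ \E_{F_a}\psi_m\le q'\text{ for all }m\ge L\}
\]
are closed under coordinatewise convergence.

The sequences in $[0,1]$ which tend to $0$ form a complete metric space $\mathcal E$ for
the uniform distance. By assumption, $\mathcal E$ is the union of the closed sets
$\mathcal A_L\cap\mathcal E$. By Baire's theorem, some $\mathcal A_L$ contains an open ball
of $\mathcal E$, with center $a^*$ and radius $r\in(0,1]$.

Let $0<\beta<r$, and choose $J$ such that $a_j^*\le\beta$ for all $j\ge J$. For $J'\ge J$,
replace the coordinates $a_J^*,\dots,a_{J'}^*$ by $\beta$. The new sequence lies in the
ball, and hence in $\mathcal A_L$. Letting $J'\to\infty$, we find a sequence
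$a\in\mathcal A_L$ with $a_j=\beta$ for all $j\ge J$. Then $F_a\in\DA(2-\beta)$ and
$\limsup_m\E_{F_a}\psi_m\le q'$. So we may take $\alpha_0=2-r$. \qed

\section{Dependent samples and interacting particles}\label{sec:dep}

The exponential tail in Theorem~\ref{thm:main} lets us replace independence by an entropy
bound.

\begin{thm}\label{thm:dep}
Let $(X_1,\dots,X_m)$ have joint law $P$, and let $F$ be a law on $\R$ with
$K:=\KL(P|F^{\otimes m})<\infty$. Then, for $1\le k\le m$,
\[
\E_P|\hD-\Delta_k(F)|\le C\rho(\Delta_k(F),1+K).
\]
\end{thm}

\begin{proof}
Let $\zeta$ be the smallest $\tau\ge1$ for which~\eqref{eq:main} holds. Under
$F^{\otimes m}$ we have $\P(\zeta>\tau)\le e^{-\tau}$ for $\tau\ge1$. Hence
$\E e^{\zeta/2}\le e^{1/2}+e^{-1/2}\le e$ under this law. The variational formula for
relative entropy~\cite[Sec.~4.9]{BLM} gives $\E_P\zeta\le2(K+1)$. The function
$\rho(\delta,\cdot)$ is increasing and concave, and it vanishes at $0$. Jensen's inequality
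concludes the proof.
\end{proof}

Dependence thus costs at most a factor of order $1+K$ in the sample size. As an example,
consider $m$ particles on the torus,
\[
dZ^i_t=\frac1m\sum_{j\ne i}\beta(Z^i_t-Z^j_t)\,dt+\sqrt2\,dB^i_t ,
\]
started independently from a density $\mu_0$. Assume that $\beta$ and
$\operatorname{div}\beta$ belong to $\dot W^{-1,\infty}$, as is the case for the
Biot--Savart kernel. Assume that the joint law is an entropy solution of the Liouville
equation in the sense of~\cite{JW}. Assume also that the McKean--Vlasov density $\mu_t$ is
bounded away from $0$ and bounded in $W^{2,\infty}$ on $[0,t_*]$. Jabin and
Wang~\cite[Thm.~1]{JW} prove that the relative entropy of $(Z_t^1,\dots,Z_t^m)$ with
respect to $\mu_t^{\otimes m}$ is then bounded on $[0,t_*]$, uniformly in $m$.

Let $X_i=f(Z_t^i)$, where $f$ is any real measurable function, for instance
$f=|\beta(x-\cdot)|$. Relative entropy decreases under measurable maps. So
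Theorem~\ref{thm:dep} applies to the whole system with $K$ bounded in $m$, and with $F$ the
law of $f$ under $\mu_t$. No integrability of $f$ is needed.

\section{Conclusion}

Membership in the normal domain of attraction cannot be tested consistently against all
the other stable domains. Its finite-horizon version can be tested uniformly over all laws
on the line. For tolerances below an absolute constant, we have found the required sample
size up to absolute factors, and one statistic attains it in every regime. Blocks of length
$k$ waste information, whereas blocks whose length $\ell$ divides $k$ and satisfies
$\ell\le k\sqrt{\eps_1}$ cost only a constant factor.

The results have limits. The test concerns the shape of the law of a sum, and it does not
decide whether a moment is finite. By the lower bound, a sample cannot certify a very small
error at its own horizon $k=m$. The rejection region involves no unknown constant, but the
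constants in our guarantees are large and we have not computed them. Sharp constants, and
the dependence on the dimension for vector-valued observations, are not addressed here.

\appendix

\section{An elementary lemma on the Gaussian family}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
(a) Suppose that $\omega=|\Phi_\theta-\Phi|_\infty$ is below a small absolute constant.
Evaluation at $x=0$ and $x=1$ gives $|\theta_1|\le C\omega$ and
$|\theta_1+e^{\theta_2}-1|\le C\omega$, whence $|\theta|\le C\omega$. This proves the first
bound. The second holds because $\theta\mapsto T_\theta$ is linear and injective. Finally,
put $y=\theta_1+e^{\theta_2}x$. Each derivative of $\Phi_\theta(x)$ in $\theta$ is
$\Phi'(y)$ times a polynomial in $y$ and $\theta_1$, so it is bounded for $|\theta|\le2$.

(b) We always have $|\dG(G')-\dG(G)|\le\omega$, so we may assume that $\delta+\omega$ is
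below a small absolute constant. Choose $\vartheta$ with
$|G'-G-T_\vartheta|_\infty=N(G'-G)$. Then $|T_\vartheta|_\infty\le2\omega$, so
$|\vartheta|\le C\omega$. By (a) and compactness, the infimum defining $\dG(G)$ is attained
at some $\Phi_\theta$ with $|\theta|\le C(\delta+\omega)$. Taylor's formula gives
\[
|\Phi_{\theta+\vartheta}-\Phi_\theta-T_\vartheta|_\infty
\le C|\vartheta|(|\theta|+|\vartheta|)\le C\omega(\delta+\omega).
\]
Hence
\[
\dG(G')\le|G'-\Phi_{\theta+\vartheta}|_\infty\le\dG(G)+N(G'-G)+C\omega(\delta+\omega).
\]
Since $|G'-\Phi|_\infty\le\delta+\omega$, the same argument applies with $G$ and $G'$
exchanged.
\end{proof}

\section{Proof of Inequality~\eqref{eq:product}}\label{app:product}

The following bound is of a type known for degenerate $U$-processes; see Nolan and
Pollard~\cite{NP}. We give a direct proof which keeps track of $p$.

\begin{lem}\label{lem:product}
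Let $(Z_i)_{i\le n}$ and $(Z'_j)_{j\le n}$ be two independent i.i.d.\ real samples, and let
$D,D'$ be their centered empirical measures. For $p\ge4$, one has
$\||D*D'|_\infty\|_p\le Cp/n$.
\end{lem}

\begin{proof}
Symmetrize the first sample conditionally on the second. Then symmetrize the second
conditionally on the first and its signs. This gives
\[
\big\||D*D'|_\infty\big\|_p\le\frac4{n^2}
\Big\|\sup_x\Big|\sum_{i,j}\varepsilon_i\varepsilon_j'\,
\mathbf 1\{Z_i+Z_j'\le x\}\Big|\Big\|_p .
\]
For a fixed set $A$ of pairs, put $R_i=\sum_{j:(i,j)\in A}\varepsilon_j'$. Two applications
of Khintchine's inequality, with Minkowski's inequality in between, give
\[
\Big\|\sum_{(i,j)\in A}\varepsilon_i\varepsilon_j'\Big\|_p
\le\Big(p\sum_i\|R_i\|_p^2\Big)^{1/2}\le p\,|A|^{1/2}.
\]
Condition on the data, and order the $n^2$ pairs by the value of $Z_i+Z_j'$. Each set
$\{(i,j):Z_i+Z_j'\le x\}$ is an initial segment. It is therefore a disjoint union of dyadic
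segments, with at most one of each length $2^l\le n^2$. There are at most $n^22^{-l}$
dyadic segments of length $2^l$. So the conditional $L^p$ norm of the supremum is at most
\[
\sum_{2^l\le n^2}(n^22^{-l})^{1/p}\,p\,2^{l/2}
\le p\sqrt n\sum_{2^l\le n^2}2^{l/4}\le Cpn .\qedhere
\]
\end{proof}

\end{document}
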